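# Exact Limits of Geodesic Walks in Separable Bregman Geometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nock and Nielsen (2009) described several learning algorithms as geodesic walks, whose steps minimize an objective at Bregman divergence $\kappa$ from the current point. We determine how far exact steps of this kind can go, for convex objectives and separable divergences on the unit cube, in the worst case over the dimension. If a minimizer lies within divergence $R>\kappa T$ of the start, then $T$ steps multiply the optimality gap by at most $(1-\kappa T/R)^T$. When the generator is continuous with unbounded derivative, as in the Kullback-Leibler, logistic and Matsushita geometries, this factor is exactly optimal among all randomized methods that see the objective on a bounded number of such balls per round. The acceleration known for Euclidean balls is thus impossible there. For generators with second derivative $(z(1-z))^{q-2}$, $1<q\le2$, the optimal factor is exactly $(1-(\kappa T/R)^{1/q})^T$ when each round may include a line search. For symmetric generators that meet a regularity condition, the walk is either exactly optimal or polynomially slower than the best method.

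## 1 Introduction

This paper asks whether the geodesic walk of Nock and Nielsen [15] makes the best use of its own steps. The walk was introduced as a non-Riemannian extension of the natural gradient [2]. Its step, problem (44) in [15], minimizes an objective at a prescribed Bregman divergence $\kappa$ from the current point. Steps of this type also appear in policy search [16]. Rates are given in [15] for particular boosting and on-line algorithms, but not for the walk itself.

The Euclidean case suggests that much can be gained. Let $R$ be the divergence between the optimum and the start. The plain walk needs about $(R/\kappa)^{1/2}$ steps. Carmon *et al.* [6] showed that a better choice of centers brings this down to $(R/\kappa)^{1/3}$, up to logarithms, and that this exponent is optimal. Their method was simplified in [5] and extended to balls of other norms in [1,7]. The plain walk, including a Bregman variant, is studied in [11]. On the negative side, [10] rules out acceleration for gradient methods on relatively smooth objectives, with a generator built by the adversary. We know of no matching bounds for the balls of a given non-Euclidean Bregman divergence.

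We show that the Euclidean gain vanishes in the main geometries used for boosting in [15]. Consider convex objectives and a separable divergence on the cube, with $\kappa T<R$. We prove that $T$ steps of the walk multiply the gap by at most $(1-\kappa T/R)^T$. We then attach to the generator an *order* $q\ge1$, and prove that no method guarantees, in all dimensions, a factor below

$$\varepsilon_q\doteq\left(1-(\kappa T/R)^{1/q}\right)^T. \tag{1}$$

This holds even if the method is randomized, places its balls anywhere, and sees the whole objective on any fixed number of them per round. Every continuous generator with unbounded derivative has order one, and then the two bounds coincide.

The order also tells when the walk can be improved. We give an accelerated walk which, with a line search, attains (1) for a family of generators joining the entropy to the Gini index. Without line search, it is optimal for this family up to a constant factor in the number of rounds. The Gini case is Euclidean, so on the cube this closes the logarithmic gap between the bounds stated in [5,6]. For all regular permissible generators (Definition 4), the optimal exponent of $1/\kappa$ is $1/(1+q)$.

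We count rounds, and not the time needed to solve a step. Our upper bounds concern exact steps. The closed-form update in Lemma 4 of [15] linearizes the objective, and only our lower bounds apply to it.

Section 2 gives the setting and Section 3 defines the order. Section 4 proves the three main bounds. Section 5 applies them to permissible generators, and Section 6 gives a lower bound in polynomial dimension for the edges of boosting.

## 2 Optimization Settings

### 2.1 Generators and Balls

Vectors are bold faced and logarithms are natural.

**Definition 1.** *A generator is a continuous, strictly convex $\phi:[0,1]\to\mathbb R$, differentiable on $(0,1)$. It is steep if $\phi'$ is unbounded, and permissible if $\phi(z)=\phi(1-z)$.*

For continuous functions, the last notion is that of [15] up to an additive constant. Put

$$D_\phi(y\|x)\doteq\phi(y)-\phi(x)-(y-x)\phi'(x),\qquad D(\boldsymbol y\|\boldsymbol x)\doteq\sum_iD_\phi(y_i\|x_i).$$

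The domain $\mathbb X$ is the cube $[0,1]^n$, except in Section 6. Lemma 1 and Theorem 1 hold for any closed convex subset of the cube. A *center* is a point $\boldsymbol x\in\mathbb X$ with all $\phi'(x_i)$ finite, derivatives being one-sided at $0$ and $1$. Its *ball* is

$$\mathbb B(\boldsymbol x)\doteq\{\boldsymbol y\in\mathbb X:D(\boldsymbol y\|\boldsymbol x)\le\kappa\}.$$

We shall use the classical three-point inequality [8], in the following form.

**Lemma 1.** *Let $f$ be convex and continuous, let $\boldsymbol x$ be a center, and let $\boldsymbol z$ minimize $f+D(\cdot\|\boldsymbol x)$ over $\mathbb X$. Then $\boldsymbol z$ is a center, and for all $\boldsymbol u\in\mathbb X$,*

$$f(\boldsymbol z)+D(\boldsymbol z\|\boldsymbol x)+D(\boldsymbol u\|\boldsymbol z)\le f(\boldsymbol u)+D(\boldsymbol u\|\boldsymbol x).$$

**Proof:** If some $\phi'(z_i)$ were infinite, the derivative of $D(\cdot\|\boldsymbol x)$ at $\boldsymbol z$ along $\boldsymbol x-\boldsymbol z$ would be $-\infty$. That of $f$ is at most $f(\boldsymbol x)-f(\boldsymbol z)$, so $\boldsymbol z$ would not be a minimizer. Hence $\boldsymbol z$ is a center.

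Now $D(\cdot\|\boldsymbol x)-D(\cdot\|\boldsymbol z)$ is affine, and $D(\cdot\|\boldsymbol z)$ has zero derivative at $\boldsymbol z$. The convex function $f+D(\cdot\|\boldsymbol x)-D(\cdot\|\boldsymbol z)$ thus has nonnegative directional derivatives at $\boldsymbol z$, and is minimal there. □

### 2.2 Our Oracle Setting

Fix $\phi$, $\kappa>0$, $R>0$ and $T\ge1$. An *instance* consists of a dimension $n$, a center $\boldsymbol x_0$, and a continuous convex $\vartheta:\mathbb X\to\mathbb R$ having a minimizer $\boldsymbol x_\star$ with

$$D(\boldsymbol x_\star\|\boldsymbol x_0)\le R,\qquad \Delta(\boldsymbol x_0)\le1.$$

Here $\Delta(\boldsymbol x)\doteq\vartheta(\boldsymbol x)-\vartheta(\boldsymbol x_\star)$ is the *gap*.

**Definition 2.** *A method knows everything except $\vartheta$ and $\boldsymbol x_\star$. In each of $T$ rounds it names at most $p$ segments of centers, and receives the restriction of $\vartheta$ to every ball centered on them. It then outputs a point of $\mathbb X$. It may use randomness and unlimited computation. Its error is the supremum, over instances, of the expected gap of its output. It is simple if it names a single center per round.*

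Except in Section 6, $p$ does not depend on $n$. Segments model a free line search over the center. Steps shorter than $\kappa$ and subgradient queries are covered by this definition.

## 3 The Order of a Generator

For distinct $\xi,u\in(0,1)$, let

$$d(s)\doteq D_\phi(\xi+s(u-\xi)\,\|\,\xi). \tag{2}$$

This is the cost of a fraction $s$ of the move from $\xi$ to $u$. Convexity gives $d(s)\le s\,d(1)$ on $[0,1]$, while a Euclidean geometry has $d(s)=s^2d(1)$.

**Definition 3.** *Let $\omega(s)$ be the upper limit of $d(s)/d(1)$ over pairs $(\xi,u)$ with $d(1)\to0$. The order of $\phi$ is the least $q\ge1$ such that $\omega(s)\ge s^q$ for all $s\in(0,1)$, or $\infty$ if there is none.*

This is an index in the style of Matuszewska's [3].

**Lemma 2.** *A steep generator has order one.*

**Proof:** After a reflection, we may assume $\phi'(0)=-\infty$. Fix $c>0$ and take $u=\xi+c/|\phi'(\xi)|$. As $\xi\to0$ we have $u\to0$, so by continuity of $\phi$,

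$$d(s)=\phi(\xi+s(u-\xi))-\phi(\xi)+sc\longrightarrow sc\qquad(0\le s\le1).$$

Since $c$ is arbitrarily small, $\omega(s)=s$. □

Acceleration will rely on the *triangle scaling* inequality of [12]. It asks that, for all $\boldsymbol x,\boldsymbol v,\boldsymbol z$ in the cube and $s\in(0,1)$,

$$D\big((1-s)\boldsymbol x+s\boldsymbol z\,\|\,(1-s)\boldsymbol x+s\boldsymbol v\big)\le Ks^rD(\boldsymbol z\|\boldsymbol v). \tag{3}$$

Suppose $\phi$ is not steep and $\phi''$ is continuous on $(0,1)$. By Taylor's formula with integral remainder, (3) then follows from

$$\phi''((1-s)x+sz)\le Ks^{r-2}\phi''(z),\qquad\forall x\in[0,1],\ z\in(0,1). \tag{4}$$

For $0<\beta\le2$, let $\phi_\beta$ be a permissible generator with $\phi_\beta''(z)=(z(1-z))^{\beta-2}$. These belong to the Beta family of [4]. Up to scaling, $\beta=1/2$, $1$ and $2$ give the Matsushita, entropy and Gini generators of [15].

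**Lemma 3.** *The order of $\phi_\beta$ is $\max\{1,\beta\}$. If $\beta>1$, then $\phi_\beta$ is not steep and (3) holds with $K=1$, $r=\beta$.*

**Proof:** The generator is steep exactly when $\beta\le1$, and then Lemma 2 applies. Let $\beta>1$. By concavity, $y=(1-s)x+sz$ satisfies $y(1-y)\ge sz(1-z)$, which gives (4). Taking $\boldsymbol x=\boldsymbol v$ in (3) gives $\omega(s)\le s^\beta$. Finally, $D_\phi(u\|0)\sim u^\beta/(\beta(\beta-1))$ as $u\to0$. Letting $\xi\to0$ and then $u\to0$ gives $\omega(s)\ge s^\beta$. □

The link between the order and (3) extends well beyond this family.

**Definition 4.** *A permissible generator is regular if $\phi''$ is continuous and positive on $(0,1)$ and, for some $C\ge1$, $\phi''(z')\le C\phi''(z)$ whenever $0<z\le z'\le1/2$.*

The generators (26)–(29) and (35) of [15] are all regular.

**Lemma 4.** *A regular generator has order $q\le2$. If $1<r<q$, it is not steep and (3) holds for some $K\ge1$.*

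**Proof:** Pairs shrinking to $1/2$ give $\omega(s)\ge s^2$, so $q\le2$. Let $1<r<q$. By Lemma 2, $\phi$ is not steep, and we may put

$$E(z)\doteq D_\phi(z\|0)=\int_0^z(z-t)\phi''(t)\,\mathrm dt.$$

As $r<q$, some $s_0$ has $\omega(s_0)<s_0^r$. Letting $\xi\to0$ in (2), we get $E(s_0z)\le s_0^rE(z)$ for all small $z$. Since $E$ is positive and increasing, iteration yields a constant $C_1\ge1$ with

$$E(sz)\le C_1s^rE(z),\qquad\forall s\in(0,1],\ z\in(0,1/2]. \tag{5}$$

We claim that, for some $C_2$,

$$z^2\phi''(z)/(2C)\le E(z)\le C_2z^2\phi''(z),\qquad\forall z\in(0,1/2]. \tag{6}$$

The left inequality follows directly from regularity. Regularity also gives

$$zE'(z)\le(1+C)\,z\int_0^{z/2}\phi''(t)\,\mathrm dt\le2(1+C)E(z).$$

Choose $L$ with $L^{r-1}=4(1+C)C_1$. For $Lz\le1/2$, (5) and a Taylor expansion at $z$ give

$$4(1+C)L\,E(z)\le E(Lz)\le2(1+C)L\,E(z)+CL^2z^2\phi''(z).$$

This proves the right inequality of (6) for $z\le1/(2L)$. Compactness covers the remaining $z$.

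From (5) and (6), $\phi''(sz)\le2CC_1C_2\,s^{r-2}\phi''(z)$ on $(0,1/2]$. Now write $\bar z\doteq\min\{z,1-z\}$. For $y=(1-s)x+sz$, concavity gives $\bar y\ge s\bar z$. Hence $\phi''(y)=\phi''(\bar y)\le C\phi''(s\bar z)$, and (4) follows. □

## 4 Geodesic Walks and Their Limits

### 4.1 The Plain Walk

The geodesic walk, GW for short, is the simple method

$$\boldsymbol x_t\in\arg\min_{\boldsymbol x\in\mathbb B(\boldsymbol x_{t-1})}\vartheta(\boldsymbol x),\qquad t=1,\dots,T. \tag{7}$$

The proof below shows that, until a minimizer is reached, each $\boldsymbol x_t$ is a center at divergence exactly $\kappa$ from $\boldsymbol x_{t-1}$, as required in [15]. The walk stops if it reaches a point that is not a center.

**Theorem 1.** *For any generator, GW has error at most $\varepsilon_1\le\exp(-\kappa T^2/R)$ if $\kappa T<R$, and error zero otherwise.*

**Proof:** Write $\Delta_t\doteq\Delta(\boldsymbol x_t)$, and suppose that no iterate is a minimizer. The point $\boldsymbol x_{t-1}$ is strictly feasible in (7). So there is a multiplier $\lambda\ge0$ such that $\boldsymbol x_t$ minimizes $\vartheta+\lambda D(\cdot\|\boldsymbol x_{t-1})$ over $\mathbb X$, with complementary slackness. Since $\Delta_t>0$, we have $\lambda>0$ and $D(\boldsymbol x_t\|\boldsymbol x_{t-1})=\kappa$.

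Apply Lemma 1 to $f=\vartheta/\lambda$, first with $\boldsymbol u=\boldsymbol x_{t-1}$ and then with $\boldsymbol u=\boldsymbol x_\star$:

$$\Delta_{t-1}-\Delta_t\ge\lambda\kappa,\qquad D(\boldsymbol x_\star\|\boldsymbol x_{t-1})-D(\boldsymbol x_\star\|\boldsymbol x_t)\ge\kappa+\Delta_t/\lambda.$$

Let $s_t\doteq1-\Delta_t/\Delta_{t-1}\in(0,1)$. By the first inequality, $\kappa+\Delta_t/\lambda\ge\kappa/s_t$. Summing the second then gives $\sum_t\kappa/s_t\le R$. Thus $\kappa T<R$, and the arithmetic mean of the $s_t$ is at least their harmonic mean, which is at least $\kappa T/R$. The AM–GM inequality yields $\Delta_T\le\prod_t(1-s_t)\le\varepsilon_1$. □

### 4.2 A Lower Bound for All Methods

We use a chain of pieces that can only be discovered one at a time, a classical device [14] applied to Euclidean balls in [6]. Here the heights and slopes decrease geometrically. Each piece can lose only a fraction $s$ of its height in the round where it is discovered, which is just too little to uncover the next one.

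**Theorem 2.** *Let $\phi$ have finite order $q$, and let $\kappa T<R$. Every method has error at least $\varepsilon_q$, even on piecewise linear objectives whose minimum is known to be zero.*

**Proof:** *Parameters.* Fix $s$ with $(\kappa T/R)^{1/q}<s<1$. For a pair $(\xi,u)$, put $k\doteq\lfloor\kappa/d(s)\rfloor+1$, so that $kd(1)\le\kappa d(1)/d(s)+d(1)$. Since $\omega(s)\ge s^q>\kappa T/R$, we can fix the pair so that

$$kd(s)>\kappa,\qquad Tkd(1)<R. \tag{8}$$

Let $u_t\doteq u$ for $t\le T$. Take $u_{T+1}\ne\xi$ close enough to $\xi$ that $k\sum_{t=1}^{T+1}D_\phi(u_t\|\xi)\le R$.

*The instance.* The coordinates are divided into blocks $(t,j)$ of size $k$, with $1\le t\le T+1$ and $1\le j\le N$. All constants below are independent of $N$. Let $\boldsymbol x_0\doteq\xi\boldsymbol 1$. Let $a_{t,j}(\boldsymbol y)$ be the average of $(y_i-\xi)/(u_t-\xi)$ over block $(t,j)$, and put

$$\nu(\boldsymbol y)\doteq\max\Big\{0,\ \max_{t,j}\,(-a_{t,j}(\boldsymbol y))\Big\},\qquad\Lambda\doteq k\sum_t|u_t-\xi|.$$

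Draw $j_1,\dots,j_{T+1}$ independently and uniformly from $\{1,\dots,N\}$. Define the convex functions

$$h_0(\boldsymbol y)\doteq\|\boldsymbol y-\boldsymbol x_0\|_1-\Lambda+(T+1)\nu(\boldsymbol y),$$

$$h_t(\boldsymbol y)\doteq(1-s)^{t-1}\big(1-a_{t,j_t}(\boldsymbol y)\big)+(T+1-t)\nu(\boldsymbol y),\qquad1\le t\le T+1.$$

Let $\vartheta_t\doteq\max\{0,h_0,\dots,h_t\}$ and $\vartheta\doteq\vartheta_{T+1}$. Let $\boldsymbol x_\star$ equal $u_t$ on each block $(t,j_t)$, and $\xi$ elsewhere. Then $\vartheta(\boldsymbol x_\star)=0$, $\vartheta(\boldsymbol x_0)=1$ and $D(\boldsymbol x_\star\|\boldsymbol x_0)\le R$, so this is an instance.

For every $t'\ge1$ we have $h_{t'}\le(1-s)^{t'-1}+(T+2-t')\nu$. So $h_0$ dominates all other pieces where $\|\boldsymbol y-\boldsymbol x_0\|_1\ge\Lambda+1$, and $h_t$ dominates all later pieces where $a_{t,j_t}\le s$. Therefore

$$\|\boldsymbol y-\boldsymbol x_0\|_1\ge\Lambda+1\ \text{ or }\ a_{t,j_t}(\boldsymbol y)\le s\quad\Longrightarrow\quad\vartheta(\boldsymbol y)=\vartheta_t(\boldsymbol y). \tag{9}$$

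*What a ball can reach.* By (8) and the continuity of $\phi'$ at $\xi$, there is $\tau>0$, with $\xi\pm2\tau\in(0,1)$, such that

$$D_\phi(y\|x)>D_\phi(y\|\xi)-\big(d(s)-\kappa/k\big)\qquad\text{for all }y\in[0,1],\ |x-\xi|\le2\tau.$$

Say that coordinate $i$ is *displaced* at a center $\boldsymbol x$ if $|x_i-\xi|>2\tau$. Suppose that block $(t,j)$, with $t\le T$, has no displaced coordinate. If $a_{t,j}(\boldsymbol y)>s$, Jensen's inequality gives $\sum_iD_\phi(y_i\|\xi)\ge kd(s)$ over the block, and so $D(\boldsymbol y\|\boldsymbol x)>\kappa$. For such a block, then,

$$a_{t,j}\le s\quad\text{throughout }\mathbb B(\boldsymbol x). \tag{10}$$

*Few coordinates are displaced.* Call a center *near* if its ball contains some $\boldsymbol y$ with $\|\boldsymbol y-\boldsymbol x_0\|_1<\Lambda+1$. At most $(\Lambda+1)/\tau$ coordinates of this $\boldsymbol y$ have $|y_i-\xi|>\tau$. Since $D_\phi$ grows when its arguments move apart, each displaced coordinate among the others contributes to $D(\boldsymbol y\|\boldsymbol x)$ at least

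$$c\doteq\min\{D_\phi(\xi+\tau\|\xi+2\tau),\ D_\phi(\xi-\tau\|\xi-2\tau)\}>0.$$

So a near center has at most $M\doteq(\Lambda+1)/\tau+\kappa/c$ displaced coordinates.

The near centers of one segment displace at most $2M$ coordinates in total. Indeed, among finitely many of them, a coordinate displaced at any one is displaced at one of the two outermost.

*The run.* Simulate the method, answering round $t$ with $\vartheta_t$ in place of $\vartheta$. The segments of round $t$ are then independent of $j_t$. With probability at least $1-2pM/N$, no near center of that round displaces a coordinate of block $(t,j_t)$. In that case (9) and (10) show that $\vartheta=\vartheta_t$ on all balls of the round. Hence the simulation equals the true run with probability at least $1-2pMT/N$.

The simulated output $\hat{\boldsymbol x}$ is independent of $j_{T+1}$. If $\|\hat{\boldsymbol x}-\boldsymbol x_0\|_1\ge\Lambda+1$, then $\vartheta(\hat{\boldsymbol x})\ge1$. Otherwise $\sum_j|a_{T+1,j}(\hat{\boldsymbol x})|=O(1)$. Then $a_{T+1,j_{T+1}}(\hat{\boldsymbol x})\le N^{-1/2}$ with probability $1-O(N^{-1/2})$, in which case $h_{T+1}(\hat{\boldsymbol x})\ge(1-N^{-1/2})(1-s)^T$.

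Since $\vartheta\ge0$, some choice of $j_1,\dots,j_{T+1}$ forces an expected gap of at least $(1-O(N^{-1/2}))(1-s)^T$. Let $N\to\infty$, and then let $s$ decrease to $(\kappa T/R)^{1/q}$. □

Lemma 2 and Theorems 1 and 2 give our first exact result.

**Corollary 1.** *For every steep generator and all $\kappa T<R$, the least error of any method is $(1-\kappa T/R)^T$, and GW attains it.*

Note that GW uses neither $R$ nor $T$, so one walk is optimal for all of their values at once.

### 4.3 An Accelerated Walk

Algorithm AGW keeps a point $\boldsymbol x$, an auxiliary point $\boldsymbol v$ and a weight $A$. It uses the contracted proximal subproblem of [9]. For $0\le s<1$ and $0\le b\le A/(1-s)$, let

$$\boldsymbol z(s,b)\doteq\arg\min_{\boldsymbol z\in\mathbb X}\ b\,\vartheta((1-s)\boldsymbol x+s\boldsymbol z)+D(\boldsymbol z\|\boldsymbol v), \tag{11}$$

$$\ell(s,b)\doteq D\big((1-s)\boldsymbol x+s\boldsymbol z(s,b)\,\|\,(1-s)\boldsymbol x+s\boldsymbol v\big).$$

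There are two rules for choosing $(s,b)$. The first is a line search in the spirit of [13,6]. The second damps the step instead, an idea from [5].

> **Algorithm 1:** AGW
>
> **Input:** initial weight $A>0$; rule (L), or rule (F) with a fixed $s$.
>
> Let $\boldsymbol x\leftarrow\boldsymbol x_0$ and $\boldsymbol v\leftarrow\boldsymbol x_0$. **For** $t=1,\dots,T$:
>
> 1. Choose $(s,b)$.
>    - Rule (L): with $b=A/(1-s)$, raise $s$ from $0$ until $\ell(s,b)=\kappa$.
>    - Rule (F): raise $b$ from $0$ until $\ell(s,b)=\kappa$ or $b=A/(1-s)$.
> 2. Let $\boldsymbol z\leftarrow\boldsymbol z(s,b)$ and $\boldsymbol x'\leftarrow(1-s)\boldsymbol x+s\boldsymbol z$.
> 3. Let $\boldsymbol x$ be the better of $\boldsymbol x$ and $\boldsymbol x'$. Let $\boldsymbol v\leftarrow\boldsymbol z$ and $A\leftarrow A+sb$.
>
> **Output:** $\boldsymbol x$.

If rule (L) never meets $\ell=\kappa$, the algorithm makes one last update with $s$ close enough to $1$, and stops.

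**Theorem 3.** *Suppose that $\phi$ is not steep, that (3) holds with $K\ge1$ and $r>1$, and that $\kappa T<R$.*

*(i) With rule (F), initial weight $R$ and $s=(\kappa T/(4KR))^{1/r}$, AGW is a simple method with error at most $2(1-s)^{T/2}$.*

*(ii) If $K=1$, then with rule (L) and a suitable initial weight, AGW uses one segment per round and has error at most $\varepsilon_r$.*

**Proof:** We first check that AGW fits Definition 2. The minimizer in (11) is unique and $\mathbb X$ is compact, so $\boldsymbol z$ and $\ell$ are continuous in $(s,b)$. Both rules start at $\ell=0$. Restrict (11) to those $\boldsymbol z$ for which $(1-s)\boldsymbol x+s\boldsymbol z$ lies in $\mathbb B((1-s)\boldsymbol x+s\boldsymbol v)$. Up to and including the first parameter where $\ell=\kappa$, this does not change the solution. So rule (F) needs one ball, and rule (L) needs the balls centered on the segment $[\boldsymbol x,\boldsymbol v]$.

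Consider the potential $\Phi\doteq A\Delta(\boldsymbol x)+D(\boldsymbol x_\star\|\boldsymbol v)$. Lemma 1 applied to (11), with the convexity of $\vartheta$, gives

$$b\Delta(\boldsymbol x')+D(\boldsymbol z\|\boldsymbol v)+D(\boldsymbol x_\star\|\boldsymbol z)\le b(1-s)\Delta(\boldsymbol x)+D(\boldsymbol x_\star\|\boldsymbol v).$$

Since $(1-s)b\le A$, we also have

$$(A+sb)\min\{\Delta(\boldsymbol x),\Delta(\boldsymbol x')\}\le(A-(1-s)b)\Delta(\boldsymbol x)+b\Delta(\boldsymbol x').$$

Adding these shows that each round lowers $\Phi$ by at least $D(\boldsymbol z\|\boldsymbol v)$. By (3), a round with $\ell=\kappa$ lowers it by at least $\kappa/(Ks^r)$. A round with $b=A/(1-s)$ divides $A$ by $1-s$. At all times, $\Delta(\boldsymbol x)\le\Phi/A$.

(i) Initially $\Phi\le2R$, so at most $2RKs^r/\kappa=T/2$ rounds have $\ell=\kappa$. The final weight is thus at least $R(1-s)^{-T/2}$, which gives the bound.

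(ii) The function $g(\delta)\doteq\log(1-(\kappa/\delta)^{1/r})$ is concave and increasing for $\delta>\kappa$. Take the initial weight $A_0\doteq1/g'(R/T)$. If some round never meets $\ell=\kappa$, the gap after the last update is at most $(1-s)(A_0+R)/A_0$, which is below $\varepsilon_r$ for $s$ close to $1$.

Otherwise, let $s_t$ be the value chosen in round $t$, and put $\delta_t\doteq\kappa/s_t^r$. The final gap is at most

$$\Big(1+\frac{R-\sum_t\delta_t}{A_0}\Big)\prod_t(1-s_t)\le\exp\sum_t\Big(g(\delta_t)-g'(R/T)\,(\delta_t-R/T)\Big).$$

By concavity, the right-hand side is at most $\exp(Tg(R/T))=\varepsilon_r$. □

## 5 Applications on Permissible Generators

We first settle the family $\phi_\beta$.

**Theorem 4.** *Let $\phi=\phi_\beta$ with $0<\beta\le2$, and let $q=\max\{1,\beta\}$. For $\kappa T<R$, the least error of any method is exactly $\varepsilon_q$. For $e^{-R/\kappa}\le\varepsilon\le1/2$, put*

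$$T_\star\doteq(R/\kappa)^{\frac1{1+q}}\,\big(\log(1/\varepsilon)\big)^{\frac q{1+q}}.$$

*Every method with error at most $\varepsilon$ uses at least $T_\star/4$ rounds, and a simple method achieves this error in $\lceil4T_\star\rceil$ rounds.*

**Proof:** The exact value follows from Lemma 3 and Theorems 1, 2 and 3(ii).

For the lower bound on rounds, note that $T_\star\le R/\kappa$, so we may assume $T<R/(4\kappa)$. Then $\sigma\doteq(\kappa T/R)^{1/q}\le1/2$ and $\varepsilon_q\ge e^{-2\sigma T}$. Error $\varepsilon$ thus requires $2\sigma T\ge\log(1/\varepsilon)$, which gives $T\ge T_\star/2$.

For the upper bound, let $T=\lceil4T_\star\rceil$. If $q=1$ or $\kappa T\ge R$, use Theorem 1. Otherwise Theorem 3(i) applies with $sT/2\ge2\log(1/\varepsilon)$, and the error is at most $2\varepsilon^2\le\varepsilon$. □

For general regular generators we obtain a dichotomy.

**Theorem 5.** *Let $\phi$ be regular, of order $q$. Fix $R>0$ and $0<\varepsilon\le1/2$. As $\kappa\to0$, the least number of rounds giving error at most $\varepsilon$ is $\kappa^{-1/(1+q)+o(1)}$, for simple and general methods alike, whereas GW needs $\Theta(\kappa^{-1/2})$ rounds. Thus GW is exactly optimal if $q=1$, and polynomially suboptimal if $q>1$.*

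**Proof:** The lower bound follows from Theorem 2, as in the previous proof. For $q=1$, Theorem 1 matches Theorem 2 exactly. For $q>1$, Lemma 4 and Theorem 3(i) give $O(\kappa^{-1/(1+r)})$ rounds for every $r\in(1,q)$.

By Theorem 1, GW needs $O(\kappa^{-1/2})$ rounds. Conversely, take $n=1$, $x_0=1/2$ and $\vartheta(x)=\max\{0,1-(x-1/2)/h\}$, where $0<h\le1/4$ and $D_\phi(1/2+h\|1/2)\le R$. Regularity gives $\phi''\ge\phi''(1/2)/C$, so each step moves by $O(\sqrt\kappa)$. The walk must travel at least $h/2$. □

Table 1 lists the main cases. Algorithm ULS of [15] requires a loss defined on all of $\mathbb R$. For a balanced convex loss this means that the generator is steep, so Corollary 1 covers every such geometry.

**Table 1.** Optimal number of rounds as $\kappa\to0$, for fixed $R$ and $\varepsilon$

| Generator | Order | Rounds | GW |
|---|---|---|---|
| $z\log z-z$ (Kullback-Leibler) | $1$ | $\Theta(\kappa^{-1/2})$ | exactly optimal |
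| $z\log z+(1-z)\log(1-z)$ (logistic) | $1$ | $\Theta(\kappa^{-1/2})$ | exactly optimal |
| $-\sqrt{z(1-z)}$ (Matsushita) | $1$ | $\Theta(\kappa^{-1/2})$ | exactly optimal |
| $\phi_\beta$, $1<\beta<2$ | $\beta$ | $\Theta(\kappa^{-1/(1+\beta)})$ | suboptimal |
| $-z(1-z)$ (Gini, Euclidean) | $2$ | $\Theta(\kappa^{-1/3})$ | suboptimal |

We leave open the exact error of simple methods when $q>1$, and whether Theorem 5 holds without regularity.

## 6 Applications to Edges on the Simplex

Theorem 2 lets the dimension grow freely and does not bound the slopes of the objective. We finish with a quantitative version in the setting of boosting. Let $\mathbb X$ be the simplex of weights over $m$ examples, with the Kullback-Leibler divergence and the uniform start. Theorem 1 applies with $R=\log m$, and gives the factor $(1-\kappa T/\log m)^T$ for $\kappa T<\log m$.

**Theorem 6.** *Let $m\ge2$, $0<\eta<1/2$ and $\kappa\ge e\,m^{-\eta}\log m$. Suppose that*

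$$s\doteq\frac{\kappa(T+1)}{(1-2\eta)\log m}<1.$$

*For every method there is an objective $\vartheta:\mathbb X\to[0,1]$, a maximum of $T+2$ linear forms with minimum zero, on which the output has gap at least $(1-s)^T/2$ with probability at least $1-2pTm^{-\eta}-2(T+1)/m$.*

**Proof:** Draw $i_1,\dots,i_{T+1}$ independently and uniformly from $\{1,\dots,m\}$. Let

$$h_t(\boldsymbol w)\doteq(1-s)^{t-1}\big(1-(T+1)w_{i_t}\big),\qquad\vartheta\doteq\max\{0,h_1,\dots,h_{T+1}\}.$$

On the simplex each $h_t$ is a linear form, and $\vartheta$ vanishes at the average of the vertices $i_1,\dots,i_{T+1}$.

Put $\gamma\doteq s/(T+1)\ge e\,m^{-\eta}$. Call $i$ *heavy* at a center $\boldsymbol x$ if $x_i>m^{\eta-1}$. If $i$ is not heavy and $w_i>\gamma$, then

$$D(\boldsymbol w\|\boldsymbol x)\ge w_i\log\frac{w_i}{e\,x_i}>\gamma(1-2\eta)\log m=\kappa.$$

So if $i_t$ is not heavy at $\boldsymbol x$, then $h_t\ge(1-s)^t$ on $\mathbb B(\boldsymbol x)$, and $h_t$ dominates all later pieces there. A coordinate that is heavy somewhere on a segment is heavy at an endpoint, so each segment has at most $2m^{1-\eta}$ such coordinates.

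Simulate the method as in Theorem 2. The simulation equals the true run with probability at least $1-2pTm^{-\eta}$. Its output is independent of $i_{T+1}$, and has at most $2(T+1)$ coordinates above $1/(2(T+1))$. If $i_{T+1}$ is not among them, then $h_{T+1}\ge(1-s)^T/2$ at the output. Averaging over the indices yields a fixed objective. □

After division by $T+1$, this objective is the largest edge among $T+2$ features with values in $[-1,1]$.

For a concrete range, take $\eta=1/4$, $m^{-1/5}\le\kappa\le1$, $p\le m^{1/10}$ and $m$ large. Bringing the gap of $\vartheta$ below $1/4$ with probability $1/2$ then takes $\Omega(\sqrt{(\log m)/\kappa})$ rounds, which GW matches. The walk therefore remains optimal up to a constant factor in polynomial dimension, against polynomially many parallel queries.
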